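\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\D}{\mathrm{D}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prob}{Problem}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]

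\title{Exponential slowdown of the norm-preserving\\ Riemannian Fletcher--Reeves method in negative curvature,\\ and a scaled transport that removes it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled vector transport of Sato and Iwai makes the Riemannian Fletcher--Reeves method globally convergent by keeping the transported direction from growing in norm.
This article shows that in negative curvature it is very costly to preserve that norm.
We consider the Fletcher--Reeves and Dai--Yuan methods along geodesics, with exact steps or strong Wolfe steps for $c_2<1/3$, on a Hadamard manifold of curvature at most $-1$.
The objective is any geodesically convex $C^1$ function, on a range of values where its Lipschitz constant is comparable to its rate of growth from a minimizer.
If the transport preserves the norm, the decrease obtained after a bounded number of initial iterations is at most logarithmic in the number of iterations.
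When its first few directions are slightly and randomly perturbed, the Fletcher--Reeves method is, with high probability, exponentially slow in the distance to be covered on every such problem.
Without perturbation, both methods need a number of iterations exponential in the input length for an explicit Karcher mean of $2\times2$ matrices.
For Karcher means in hyperbolic space, with exact steps and distant initial points, we find the worst-case exponent for a one-parameter family of contracting transports; it first vanishes at the orthographic retraction.
Finally, we give a scale factor with which the Fletcher--Reeves method has, for any retraction and under the usual Lipschitz condition, the same order of complexity for finding stationary points as steepest descent.
\end{abstract}

\section{Introduction}
The conjugate gradient method of Hestenes and Stiefel \cite{hs} was extended to general smooth functions by Fletcher and Reeves \cite{fr}.
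Its search direction is the sum of the negative gradient and a multiple of the preceding direction.
On a Riemannian manifold the preceding direction has to be carried to a new tangent space before this sum can be formed.
Smith \cite{smith} used geodesics and parallel translation for the purpose, and Absil, Mahony, and Sepulchre \cite{ams} allowed general retractions and vector transports.

The convergence theory of these methods turns on one number per iteration, the factor $\theta_k$ by which the transport changes the norm of the search direction.
Ring and Wirth \cite{rw} proved global convergence under the hypothesis $\theta_k\le1$.
Sato and Iwai \cite{si} observed that this hypothesis can simply be enforced, by scaling a vector that has grown back to its former length.
Their scaled transport has since been combined with the Dai--Yuan formula \cite{dy,sato16} and with hybrid formulas \cite{sakai}, and the framework of Sato \cite{sato22} admits smaller scale factors as well.
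These convergence theorems do not distinguish between the admissible factors, and the value $\theta_k=1$ given by parallel translation may look like the ideal one.

The present article asks which factors make the method efficient.
The answer depends on the curvature.
On a Hadamard manifold of curvature at most $-1$, for searches along geodesics and every well-conditioned convex objective, we prove an inequality of the form
\begin{equation}
\frac{\text{decrease of }f\text{ in }N\text{ iterations}}{\text{Lipschitz constant of }f}\le C\Bigl(1+\log N+\sum_k\log\frac1{\theta_k}\Bigr),\label{informal}
\end{equation}
in which at most $C(1+\sum_k\log(1/\theta_k))$ exceptional iterations are left out of the count (Thm.~\ref{main}).
It holds for exact steps and for all strong Wolfe steps with $c_2<1/3$.
The constant $C$ depends only on $c_2$ and on the conditioning, as defined in Assumption \ref{ass}.
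Thus, when $\theta_k\equiv1$, whatever distance remains after the first few iterations takes exponential time.
Steepest descent needs time linear in that distance on the standard example, the Karcher mean.
We also show that success in the first few iterations is destroyed by a small random perturbation (Thm.~\ref{random}), give an explicit slow instance (Thm.~\ref{outlier}), locate a critical rate of contraction in hyperbolic space (Thm.~\ref{threshold}), and remove the slowdown by a new scale factor (Thm.~\ref{upper}).

The closest earlier work is the following.
Powell \cite{powell} discovered that the Euclidean Fletcher--Reeves method can take many short steps once its direction is nearly orthogonal to the gradient; see also \cite{gn}.
This mechanism is the first ingredient of our proof, and we express it through the recurrence used by Al-Baali \cite{al} and in \cite{si}.
Das Gupta {\it et al.} \cite{dfst} studied the worst case of the method on smooth strongly convex functions on $\mathbb R^n$.
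That negative curvature slows down first-order methods was shown by Hamilton and Moitra \cite{hm} and by Criscitiello and Boumal \cite{cb}; see \cite{cris} for a recent tight result.
Those lower bounds apply to whole classes of algorithms, concern the worst objective function, and are polynomial in the radius of the domain.
Ours applies to particular algorithms, but it holds function by function and is exponential.
We know of no earlier exponential lower bound for a Riemannian conjugate gradient method on the Karcher mean problem, which is one of its standard applications \cite{jvv}.

Section \ref{setup} collects the notions we need, and Section \ref{methods} describes the existing algorithms and the new one.
Section \ref{analysis} contains the general lower bounds and the upper bound for the new algorithm.
Section \ref{examples} treats the Karcher mean in detail, and Section \ref{conclusion} comments on the scope of the results.
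Two differential inequalities used in Section \ref{examples} are derived in Appendix \ref{app}.

\section{Setup}\label{setup}
\subsection{Retractions and step sizes}
Let $M$ be a Riemannian manifold of dimension $n\ge2$ and let $f$ be a $C^1$ function on $M$.
We omit base points from inner products and norms.
A retraction is a smooth map $R:TM\to M$ whose restrictions to the tangent spaces satisfy $R_x(0)=x$ and $\D R_x(0)=\mathrm{id}$; it may also be defined only on a neighbourhood of the zero section.
Its differentiated retraction is $\mathcal T^R_\eta(\xi):=\D R_x(\eta)[\xi]$.

We consider iterations $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ and write $g_k:=\grad f(x_k)$.
The strong Wolfe conditions on $\alpha_k>0$, with constants $0<c_1<c_2<1$, are
\begin{align}
f(x_{k+1})&\le f(x_k)+c_1\alpha_k\ip{g_k}{\eta_k},\label{w1}\\
\abs{\ip{g_{k+1}}{\mathcal T^R_{\alpha_k\eta_k}(\eta_k)}}&\le c_2\abs{\ip{g_k}{\eta_k}}.\label{w2}
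\end{align}
A step is called exact if it minimizes $f(R_{x_k}(\alpha\eta_k))$ over $\alpha>0$.
Our lower bounds use only \eqref{w2} and the inequality $f(x_{k+1})\le f(x_k)$.
They therefore cover exact steps, for which we put $c_2=0$.

\begin{Def}
A retraction is called geodesic if it has the form
\begin{equation}
R_x(\eta)=\Exp_x\Bigl(\sigma(\norm\eta)\frac{\eta}{\norm\eta}\Bigr),\label{geo}
\end{equation}
where $\sigma$ is a smooth odd function on an interval about $0$, with $\sigma'(0)=1$ and $\sigma'>0$.
\end{Def}

For such a retraction, $\mathcal T^R_{\alpha\eta}(\eta)$ is $\sigma'(\alpha\norm\eta)$ times the parallel translate of $\eta$ along the geodesic.
The exponential map has $\sigma(t)=t$.
On the hyperboloid model of the hyperbolic space $\mathbb H^n$ of curvature $-1$, the retraction by normalization and the analogue of the orthographic retraction \cite{am},
\begin{equation}
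R_x(\eta)=\frac{x+\eta}{\sqrt{1-\norm\eta^2}}\qquad\text{and}\qquad R_x(\eta)=\sqrt{1+\norm\eta^2}\,x+\eta,\label{two}
\end{equation}
have $\sigma=\artanh$ and $\sigma=\arsinh$, respectively.

\subsection{Hadamard manifolds and the Karcher mean}
A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature.
We use the following standard facts about it \cite{bh,petersen}.
Let $r$ be the distance from a fixed point, and let primes denote derivatives along a unit-speed geodesic.
Then $r$ is convex and $(r^2/2)''\ge1$.
If the curvature is at most $-1$, then
\begin{equation}
r''\ge(1-r'^2)\coth r\qquad\text{wherever }r>0,\label{comp}
\end{equation}
and each angle of a geodesic triangle is at most the corresponding angle of the triangle in $\mathbb H^2$ with the same side lengths.
If the curvature is at least $-1$, the inequality \eqref{comp} is reversed.

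Our running example is the computation of the Karcher mean \cite{karcher} of points $z_1,\dots,z_\ell$ in a Hadamard manifold, with positive weights $w_i$ of sum $1$.
\begin{Prob}\label{kar}
\begin{align}
{\rm minimize}\quad&f(x)=\frac12\sum_{i=1}^\ell w_i\dist(x,z_i)^2,\\
{\rm subject\ to}\quad&x\in M.
\end{align}
\end{Prob}
This function is smooth and satisfies $f''\ge1$, so it has a unique minimizer $x_*$.
We put $F:=\sqrt{2f}$, which is the root mean square distance to the data, and $F_*:=F(x_*)$.
Strong convexity and the Cauchy--Schwarz inequality give
\begin{equation}
F^2-F_*^2\le\norm{\grad f}^2\le F^2,\qquad
f-f(x_*)\ge\frac12\sqrt{F^2-F_*^2}\,\dist(\cdot,x_*).\label{karfacts}
\end{equation}
If the curvature is at least $-1$, then $r\coth r\le1+r$ gives in addition
\begin{equation}
f''\le1+F.\label{karsmooth}
\end{equation}

\section{Scaled conjugate gradient methods on a Riemannian manifold}\label{methods}
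The following form of the method leaves the scale factor free, as in \cite{sato22}.
It stops if a gradient vanishes.

\begin{algorithm}[H]
\caption{A conjugate gradient method with scale factors $\theta_k$}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0\in M$, put $\eta_0=-g_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Find an exact or strong Wolfe step size $\alpha_k$, and put $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
\STATE Select $\theta_k$ with
\begin{equation}
0\le\theta_k\le\theta_k^{\max}:=\min\bigl\{1,\ \norm{\mathcal T^R_{\alpha_k\eta_k}(\eta_k)}/\norm{\eta_k}\bigr\},
\end{equation}
and let $\zeta_k$ be the nonnegative multiple of $\mathcal T^R_{\alpha_k\eta_k}(\eta_k)$ of norm $\theta_k\norm{\eta_k}$.
\STATE Put $\eta_{k+1}=-g_{k+1}+\beta_{k+1}\zeta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The Fletcher--Reeves (FR) and Dai--Yuan (DY) versions use
\begin{equation}
\beta_{k+1}^{\rm FR}=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2},\qquad
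\beta_{k+1}^{\rm DY}=\frac{\norm{g_{k+1}}^2}{\ip{g_{k+1}}{\zeta_k}-\ip{g_k}{\eta_k}},
\end{equation}
respectively, and they coincide for exact steps.
With $\theta_k=\theta_k^{\max}$ they are the algorithms of \cite{si} and \cite{sato16}.
We call a run \emph{norm-preserving} if $\theta_k=1$ for all $k$.
The choice $\theta_k^{\max}$ is norm-preserving for every geodesic retraction with $\sigma'\ge1$, in particular for the exponential map and for the first retraction in \eqref{two}.

The new algorithm shortens the transported vector further when the step size is small.

\begin{algorithm}[H]
\caption{A Fletcher--Reeves method with a contracting transport}\label{new}
\begin{algorithmic}[1]
\STATE Fix $\Lambda>0$ and $0<c_1<c_2<1/2$.
\STATE Run the FR version of Algorithm \ref{alg} with strong Wolfe steps and with
\begin{equation}
\theta_k=\min\{\theta_k^{\max},\ \Lambda\alpha_k\}.
\end{equation}
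\end{algorithmic}
\end{algorithm}

This scale factor leaves the linear conjugate gradient method intact if $\Lambda$ is at least the largest eigenvalue of the Hessian $A$.
Indeed, conjugacy gives $\eta_k^TA\eta_k\le g_k^TAg_k$, so that the exact step size $\alpha_k=\norm{g_k}^2/\eta_k^TA\eta_k$ is at least $1/\Lambda$.
The rule is a continuous counterpart of the restart tests by which complexity bounds have been obtained in $\mathbb R^n$ \cite{cr,nka}.

\section{Complexity analysis}\label{analysis}
\subsection{Normalized search directions}
Put $\pi_k:=\norm{g_k}^2$ for the FR version and $\pi_k:=-\ip{g_k}{\eta_k}$ for the DY version, and define
\begin{equation}
d_k:=\frac{\eta_k}{\pi_k},\qquad \tilde d_0:=0,\qquad \tilde d_{k+1}:=\frac{\zeta_k}{\pi_k},\qquad
\tau_k:=-\ip{g_k}{d_k},\qquad e_k:=\ip{g_k}{\tilde d_k}.
\end{equation}
We write $D_k:=\norm{d_k}$ and $\tilde D_k:=\norm{\tilde d_k}$, so that $\tilde D_{k+1}=\theta_kD_k$.
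Since $\zeta_k$ is no longer than $\mathcal T^R_{\alpha_k\eta_k}(\eta_k)$, the condition \eqref{w2} implies
\begin{equation}
\abs{e_{k+1}}\le c_2\abs{\tau_k}.\label{e}\end{equation}
For the FR version we have the classical relations
\begin{equation}
d_k=\tilde d_k-\frac{g_k}{\norm{g_k}^2},\qquad \tau_k=1-e_k,\qquad
D_k^2=\tilde D_k^2+\frac{1-2e_k}{\norm{g_k}^2}.\label{rec}
\end{equation}

\begin{Lemma}\label{dirs}
Let $c_2<1/3$ and $b:=(1-3c_2)/2$.
In both versions of Algorithm \ref{alg}, $\pi_k$ is positive and
\begin{equation}
\frac12\le\tau_k\le\frac32,\qquad
\norm{d_k-\tilde d_k}\le\frac2{\norm{g_k}},\qquad
\frac b{\norm{g_k}^2}\le D_k^2-\tilde D_k^2\le\frac2{\norm{g_k}^2}.\label{three}
\end{equation}
\end{Lemma}

\begin{proof}
We argue by induction, starting from $e_0=0$.
In the FR version, \eqref{e} and $\abs{\tau_{k-1}}\le3/2$ give $\abs{e_k}\le\frac12-b$.
Hence
\begin{equation}
\tfrac12+b\le1-e_k\le\tfrac32-b,\qquad 2b\le1-2e_k\le2-2b,\label{slack}
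\end{equation}
and \eqref{three} follows from \eqref{rec}.
In the DY version, $\tau_{k-1}=1$ gives $\abs{e_k}\le c_2$.
The update reads $\eta_k=-g_k+\norm{g_k}^2\tilde d_k/(1+e_k)$, whence $\pi_k=\norm{g_k}^2/(1+e_k)$ and
\begin{equation}
d_k=\tilde d_k-(1+e_k)\frac{g_k}{\norm{g_k}^2},\qquad\tau_k=1,\qquad
D_k^2=\tilde D_k^2+\frac{1-e_k^2}{\norm{g_k}^2}.\label{recdy}
\end{equation}
These relations imply \eqref{three} as well.
\end{proof}

\subsection{The lower bound}
In this subsection and the next we make the following assumption.

\begin{Ass}\label{ass}
The manifold $M$ is a Hadamard manifold of curvature at most $-1$, the retraction is geodesic, and $c_2<1/3$.
The function $f$ is geodesically convex and has a minimizer $x_*$.
A target value $\bar f$ with $f(x_*)<\bar f<f(x_0)$ and constants $0<\gamma\le G$ are given such that
\begin{equation}
\norm{\grad f(x)}\le G,\qquad f(x)-f(x_*)\ge\gamma\dist(x,x_*)
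\end{equation}
for all $x$ in $\Omega:=\{x\in M\mid\bar f\le f(x)\le f(x_0)\}$.
\end{Ass}

Such constants exist whenever $\Omega$ is bounded.
We put
\begin{equation}
\lambda:=\frac\gamma G,\qquad m:=\Bigl\lceil\frac9{b\lambda^2}\Bigr\rceil,\qquad
H:=\frac{f(x_0)-\bar f}G,\qquad T:=\inf\{k\mid f(x_k)\le\bar f\}.
\end{equation}
The ratio $\lambda$ measures the conditioning of the problem, and $H$ is a lower bound for the distance from $x_0$ to the target set.
For $k<T$ we denote the decrease in the $k$-th iteration, counted down to the target value, by
\begin{equation}
\Delta_k:=f(x_k)-\max\{f(x_{k+1}),\bar f\}\ge0.
\end{equation}
The precise form of \eqref{informal} is as follows.

\begin{Thm}\label{main}
Consider either version of Algorithm \ref{alg} under Assumption \ref{ass}.
Let $N$ be an integer with $1\le N\le T$, and put $\Theta_N:=\sum_{k=0}^{N-2}\log(1/\theta_k)$.
There is a set $E\subset\{0,\dots,N-1\}$ with at most $m(1+2\Theta_N)$ elements such that
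\begin{equation}
\sum_{k<N,\ k\notin E}\Delta_k\le6mG\bigl(\log(mN)+2\Theta_N\bigr).\label{mainineq}
\end{equation}
If the run is norm-preserving, then $E\subset\{0,\dots,m-1\}$.
\end{Thm}

The idea of the proof is this.
Once $D_k$ is large, the search direction is almost tangent to a level set, and so it cannot be close to the radial direction from $x_*$.
By \eqref{comp}, the geodesic then turns away from $x_*$ at a fixed rate per unit length, however far from $x_*$ it is.
The gradient term turns it back by an angle of order $1/(\norm{g_k}D_k)$ only.

\begin{proof}
We may assume that $\Theta:=\Theta_N$ is finite.
Put $r:=\dist(\cdot,x_*)$.
By convexity,
\begin{equation}
\ip{\grad f}{\grad r}\ge\frac{f-f(x_*)}r\ge\gamma\qquad\text{on }\Omega.\label{radial}
\end{equation}
In particular, $\gamma\le\norm{g_k}\le G$ for $k<N$.
Define $E:=\{k<N\mid D_k<3/\gamma\}$.

We first count the elements of $E$.
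Let $V_k:=\min\{D_k^2,9/\gamma^2\}$ and $\tilde V_k:=\min\{\tilde D_k^2,9/\gamma^2\}$.
By \eqref{three}, $V_k-\tilde V_k$ is nonnegative for all $k<N$ and at least $b/G^2$ for $k\in E$.
Moreover, $\tilde V_0=0$ and
\[
\tilde V_{k+1}\ge\theta_k^2V_k\ge V_k-\frac{18}{\gamma^2}\log\frac1{\theta_k}.
\]
Summation gives $\abs E\,b/G^2\le9(1+2\Theta)/\gamma^2$, so $\abs E\le m(1+2\Theta)$.
In a norm-preserving run $D_k$ increases, so $E$ is an initial segment of length at most $m$.

We next estimate a single step.
Parametrize the geodesic from $x_k$ to $x_{k+1}$ by arc length $s\in[0,s_k]$, and let $\varphi(s)$ be the value of $f$ along it.
Let $a_k^+$ and $a_{k+1}^-$ be the one-sided derivatives of $r$ along it at $s=0$ and $s=s_k$.
They lie in $[-1,1]$, and $a_k^+\le a_{k+1}^-$ because $r$ is convex.
Let $[0,\hat s_k]$ be the largest initial subinterval of $[0,s_k]$ on which $\varphi'\le0$ and $\varphi\ge\bar f$.
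Either $\hat s_k=s_k$, or $\varphi(\hat s_k)=\bar f$, or $\hat s_k$ minimizes $\varphi$.
In every case $\varphi(\hat s_k)\le\max\{f(x_{k+1}),\bar f\}$.
On $[0,\hat s_k]$ the geodesic lies in $\Omega$, and $\abs{\varphi'}\le\abs{\varphi'(0)}=\tau_k/D_k$.
Therefore
\begin{equation}
\Delta_k\le\frac{3\hat s_k}{2D_k}.\label{onestep}
\end{equation}

Suppose that $k\notin E$, so that $\abs{\varphi'}\le\gamma/2$ on $[0,\hat s_k]$.
Let $u$ be the velocity of the geodesic at a point of this interval, and let $v:=\grad r$ there.
By \eqref{radial} we have $\ip{\grad f}{v\pm u}\ge\gamma/2$, and hence $\norm{v\pm u}\ge\lambda/2$.
One of the two numbers $\norm{v\pm u}^2$ is at least $2$, so \eqref{comp} yields
\[
r''\ge1-\ip uv^2=\frac14\norm{v+u}^2\norm{v-u}^2\ge\frac{\lambda^2}8.
\]
Thus $a_{k+1}^--a_k^+\ge\lambda^2\hat s_k/8$.
With the weights $y_k:=\min\{1/D_k,\gamma/3\}$, it follows from \eqref{onestep} that
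\begin{equation}
\sum_{k<N,\ k\notin E}\Delta_k\le\frac{12}{\lambda^2}S,\qquad
S:=\sum_{k=0}^{N-1}y_k(a_{k+1}^--a_k^+).\label{S}
\end{equation}

It remains to bound $S$.
Summation by parts gives
\begin{equation}
S\le\frac{2\gamma}3+\sum_{k=1}^{N-1}\abs{y_{k-1}-y_k}+\sum_{k=1}^{N-1}y_k\abs{a_k^--a_k^+}.\label{parts}
\end{equation}
Put $X:=\frac12\log(mN)+\Theta$; as $m\ge18$, we have $X\ge1$.
From \eqref{three} we get $D_0^2\ge b/G^2$ and $D_{N-1}^2\le2N/\gamma^2$.
Hence
\begin{equation}
\sum_{k=1}^{N-1}\log\frac{D_k}{\tilde D_k}=\log\frac{D_{N-1}}{D_0}+\Theta\le X,\label{logs}
\end{equation}
and all terms on the left are positive.
As a function of $\log D_k$, the weight $y_k$ has Lipschitz constant $\gamma/3$.
The first sum in \eqref{parts} is therefore at most $\gamma(X+\Theta)/3\le2\gamma X/3$.
At $x_k$ the incoming and outgoing velocities are $\tilde d_k/\tilde D_k$ and $d_k/D_k$, which differ by at most $2\norm{d_k-\tilde d_k}/D_k$.
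Using \eqref{three} twice, we obtain
\[
y_k\abs{a_k^--a_k^+}\le\frac4{\norm{g_k}D_k^2}\le\frac{4G}b\,\frac{D_k^2-\tilde D_k^2}{D_k^2}\le\frac{8G}b\log\frac{D_k}{\tilde D_k}.
\]
By \eqref{logs} and $b\le1/2$, we conclude that $S\le(4\gamma/3+8G/b)X\le9GX/b$.
Inserting this in \eqref{S} gives the bound $12mGX$, which is \eqref{mainineq}.
\end{proof}

\begin{Cor}\label{cor}
Under Assumption \ref{ass}, the following hold for both versions of Algorithm \ref{alg}.
\begin{enumerate}
\item Every norm-preserving run with $f(x_m)>\bar f$ satisfies
\begin{equation}
T\ge\frac1m\exp\Bigl(\frac{f(x_m)-\bar f}{6mG}\Bigr).\label{exp}
\end{equation}
\item For arbitrary scale factors, if $T<\infty$ and $\Delta_k\le BG$ for all $k<T$, then
\begin{equation}
\prod_{k=0}^{T-2}\theta_k^2\le mT\exp\Bigl(-\frac H{m(B+6)}\Bigr).
\end{equation}
\end{enumerate}
\end{Cor}

\begin{proof}
The first assertion is trivial if $T=\infty$.
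Otherwise take $N=T$ and use $\sum_{k=m}^{T-1}\Delta_k=f(x_m)-\bar f$.
For the second, $\sum_{k<T}\Delta_k=GH$ and $\log(mT)\ge1$ give $H\le m(B+6)(\log(mT)+2\Theta_T)$.
\end{proof}

For fixed $m$ and $B$, the second assertion says that a run of length polynomial in $H$ has to contract its directions by an exponentially small total factor.

\begin{Remark}
The growth of $T$ with the scale of the problem is an effect of curvature.
On $\mathbb R^n$, replacing $f$ by $tf(\cdot/t)$ and $x_k$ by $tx_k$ turns a run into a run, multiplies $H$ by $t$, and changes none of $G$, $\gamma$, and $T$.
\end{Remark}

\subsection{Random perturbation of the first directions}
The first iterations cannot be included in \eqref{exp}, since one exact step minimizes $\dist(\cdot,x_*)^2$.
Such a success, however, requires an exponentially accurate direction.

\begin{Thm}\label{random}
Consider a norm-preserving run of the FR version under Assumption \ref{ass}, and let $0<\varepsilon\le m^{-2}$.
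For $k<m$, replace $\eta_k$ by $\eta_k+\varepsilon\norm{\eta_k}\xi_k$ as soon as it has been computed, where $\xi_k$ is uniformly distributed in the unit ball of $T_{x_k}M$ conditionally on the past.
Then, for any rule selecting exact or strong Wolfe steps,
\begin{equation}
\mathbb P\Bigl(T\ge\frac1m e^{H/(12m)}\Bigr)\ge1-\frac{8m\sqrt n}\varepsilon e^{-H/(2m)}.
\end{equation}
\end{Thm}

\begin{proof}
We check by induction that \eqref{three} remains true for $k<T$.
Let $k<m$, let $\hat d_k$ be the normalized direction before the perturbation, and put $J:=\norm{g_k}\norm{\hat d_k}$.
The relations \eqref{rec} and \eqref{slack} apply to $\hat d_k$.
They give $J\ge1/2$ and $J^2\le2m/\lambda^2$, whence
\[
\varepsilon J\le3\varepsilon J^2\le\frac6{m\lambda^2}\le b.
\]
The perturbation changes $\tau_k$ and $\norm{g_k}\norm{d_k-\tilde d_k}$ by at most $\varepsilon J$, and $\norm{g_k}^2D_k^2$ by at most $3\varepsilon J^2$.
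The margins in \eqref{slack} absorb these changes.
For $k\ge m$ the proof of Lemma \ref{dirs} applies as it stands.
The proof of Thm.~\ref{main} used the update formula only through \eqref{three}, so \eqref{exp} holds for the perturbed run.

Put $t:=H/(2m)$, fix $k<m$, and condition on the past before $\xi_k$ is drawn, with $k<T$.
The event $\Delta_k\ge Gt$ requires that $f(x_k)-Gt\ge\bar f$ and that $x_{k+1}$ belong to the closed convex set $K:=\{f\le f(x_k)-Gt\}$.
A geodesic from $x_k$ to $K$ stays in $\Omega$ until it reaches $K$, so the point $z\in K$ nearest to $x_k$ is at distance at least $t$.
If $x_{k+1}\in K\setminus\{z\}$, the triangle $x_kzx_{k+1}$ has an angle of at least $\pi/2$ at $z$, and so does its comparison triangle in $\mathbb H^2$.
Its angle at $x_k$ is consequently at most the angle of parallelism $2\arctan e^{-t}\le2e^{-t}$.

Choose a unit vector $v\in T_{x_k}M$ orthogonal to the direction of $z$.
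On the event in question, $\abs{\ip{d_k}v}\le2e^{-t}D_k\le4e^{-t}\norm{\hat d_k}$.
This confines $\ip{\xi_k}v$ to an interval of length $8e^{-t}/\varepsilon$ determined by the past.
The density of $\ip{\xi_k}v$ is bounded by the ratio of the volumes of the unit balls in $\mathbb R^{n-1}$ and $\mathbb R^n$, which is less than $\sqrt n$.
Hence, outside an event of probability $8m\sqrt n\,e^{-t}/\varepsilon$, we have $\Delta_k<Gt$ for all $k<\min\{m,T\}$.
In that case $f(x_m)-\bar f>GH/2$, and \eqref{exp} finishes the proof.
\end{proof}

\begin{Remark}\label{allkar}
Consider any instance of Problem \ref{kar} in curvature at most $-1$, and any $x_0\ne x_*$ with $f(x_0)\ge2f(x_*)$.
Put $\rho:=F(x_0)$ and $\bar f:=(f(x_0)+f(x_*))/2$.
By \eqref{karfacts} we may take $G=\rho$ and $\gamma=\rho/4$, and then $H\ge\rho/8$ while $m$ depends only on $c_2$.
Thus, for fixed $n$ and $\varepsilon$ and large $\rho$, the perturbed method needs at least $m^{-1}e^{\rho/(96m)}$ iterations, with high probability, merely to halve the optimality gap.
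\end{Remark}

\subsection{An upper bound for the new algorithm}
Here $M$ and $R$ are arbitrary, and $f$ need not be convex.
We assume that, for some $L>0$ and all $k$,
\begin{equation}
\D(f\circ R_{x_k})(\alpha_k\eta_k)[\eta_k]-\D(f\circ R_{x_k})(0)[\eta_k]\le L\alpha_k\norm{\eta_k}^2.\label{lip}
\end{equation}
This is the form in which the Lipschitz condition of \cite{si} is used there.

\begin{Thm}\label{upper}
Let Algorithm \ref{new} satisfy \eqref{lip}, let $N\ge1$, and suppose that $g_0,\dots,g_N$ are nonzero.
Put $\underline\tau:=(1-2c_2)/(1-c_2)$ and $\omega:=c_1\underline\tau^2/(16\max\{L,\Lambda\})$.
Then
\begin{equation}
\min_{k<N}\norm{g_k}^2\le\frac{2(f(x_0)-f(x_N))}{\omega N}.\label{sub}
\end{equation}
If in addition $f$ is bounded below and $\norm{\grad f}^2\ge2a(f-\inf f)$ on $\{f\le f(x_0)\}$ for some $a>0$, then
\begin{equation}
f(x_N)-\inf f\le e^{-a\omega N}(f(x_0)-\inf f).\label{lin}
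\end{equation}
\end{Thm}

\begin{proof}
As in \cite{al,si}, induction with \eqref{e} and \eqref{rec} gives $\underline\tau\le\tau_k\le1/(1-c_2)$ and $\abs{e_k}\le1$.
Put $\gamma_k:=\min_{j\le k}\norm{g_j}$ and $W_k:=\gamma_k^2D_k^2$.
By \eqref{rec},
\begin{equation}
W_0=1,\qquad W_{k+1}\le\theta_k^2W_k+3.\label{W}
\end{equation}
The condition \eqref{w1}, and the condition \eqref{w2} combined with \eqref{lip}, give respectively
\[
f(x_k)-f(x_{k+1})\ge c_1\underline\tau\alpha_k\norm{g_k}^2,\qquad
\alpha_k\norm{g_k}^2\ge\frac{\underline\tau}{2LD_k^2}.
\]
Call $k$ productive if $\Lambda\alpha_k\ge1/2$ or $W_k\le8$.
In either case these inequalities show that
\begin{equation}
f(x_k)-f(x_{k+1})\ge\omega\gamma_k^2.\label{prod}
\end{equation}
By \eqref{W}, a productive iteration increases $W_k$ by at most $3$, whereas any other iteration has $W_{k+1}\le W_k/4+3\le W_k-3$.
Since $W_0=1$ and $W_N\ge0$, at least $N/2$ of the indices $k<N$ are productive.
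Summing \eqref{prod} over them proves \eqref{sub}.
Under the additional hypothesis, the monotonicity of $f(x_k)$ gives $\gamma_k^2\ge2a(f(x_k)-\inf f)$.
Each productive iteration then multiplies the optimality gap by at most $e^{-2a\omega}$, which proves \eqref{lin}.
\end{proof}

For $\Lambda$ of order $L$, these bounds have the orders known for steepest descent \cite{bac,zs}.
Under Assumption \ref{ass} and \eqref{lip}, the bound \eqref{sub} gives $T\le1+2GH/(\omega\gamma^2)$, which is linear in $H$ when $L$, $\Lambda$, $G$, and $\gamma$ are comparable.

For Problem \ref{kar} in curvature between $-1$ and $0$, with $R=\Exp$, each step stays in the convex set $\{f\le f(x_0)\}$.
By \eqref{karfacts} and \eqref{karsmooth} we may take $a=1$ and $L=1+\rho$, where $\rho=F(x_0)$.
Algorithm \ref{new} therefore reduces the optimality gap by any factor $\delta\in(0,1/2]$ within
\begin{equation}
O\bigl((1+\rho+\Lambda)\log(1/\delta)\bigr)\label{karupper}
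\end{equation}
iterations, with a constant depending only on $c_1$ and $c_2$.

\section{Application to the Karcher mean}\label{examples}
We first give an instance on which no perturbation is needed, and then use it to find how much contraction a retraction has to supply.

\subsection{A data set with one outlier}\label{out}
Take $x_0,p,q\in\mathbb H^2$ such that $p$ and $q$ are at distance $\rho$ from $x_0$, in orthogonal directions.
Write $r_p$ and $r_q$ for the distances from $p$ and $q$, and let $0<w\le1/100$.
\begin{Prob}\label{ex}
\begin{align}
{\rm minimize}\quad&f(x)=\tfrac12(1-w)r_p(x)^2+\tfrac12wr_q(x)^2,\\
{\rm subject\ to}\quad&x\in\mathbb H^2.
\end{align}
\end{Prob}
Here $F(x_0)=\rho$ and $F_*^2\le F(p)^2\le4w\rho^2$.
Throughout this section the target value is $\bar f=f(x_0)/4$.
Thus $T$ is the first index with $F(x_T)\le\rho/2$, and $\Omega=\{\rho/2\le F\le\rho\}$.
For $k<T$, let $\chi_k$ be the angle between $\eta_k$ and the direction from $x_k$ to $p$.

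\begin{Lemma}\label{exlemma}
For Problem \ref{ex} we have $\sin\chi_0\ge w$, and on $\Omega$,
\begin{equation}
0.45\rho\le\norm{\grad f}\le\rho,\qquad\angle(\grad f,\grad r_p)\le7w.\label{exgrad}
\end{equation}
For a geodesic retraction and every finite $k\le T$,
\begin{equation}
F(x_k)\ge\rho-1-\sum_{j<k}\log\frac1{\sin\chi_j}.\label{exF}
\end{equation}
\end{Lemma}

\begin{proof}
The first claim follows from $\sin\chi_0=w/\sqrt{(1-w)^2+w^2}$, and the bounds on the norm follow from \eqref{karfacts}.
On $\Omega$ we have $0<r_p\le1.01\rho$, and hence $r_q\le3.01\rho$.
The gradient therefore differs from $(1-w)r_p\grad r_p$ by at most $3.01w\rho\le6.7w\norm{\grad f}$.
This gives the bound on the angle.

The distance $h$ from $p$ to the geodesic line of the $j$-th step satisfies $\sinh h=\sinh r_p(x_j)\sin\chi_j$.
Since $\sinh(r+\log a)\le a\sinh r$ for $0<a\le1$, we get $r_p(x_{j+1})\ge r_p(x_j)+\log\sin\chi_j$.
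Furthermore, $\cosh\dist(p,q)=\cosh^2\rho$ implies $\dist(p,q)\ge2\rho-2$, so that
\[
F\ge(1-w)r_p+wr_q\ge(1-2w)r_p+w(2\rho-2).
\]
These two estimates give \eqref{exF}.
\end{proof}

\begin{Thm}\label{outlier}
Let $c_2<1/3$ and $w=1/100$.
There are $c,\rho_0>0$, depending only on $c_2$, such that for $\rho\ge\rho_0$ every norm-preserving run of either version of Algorithm \ref{alg} on Problem \ref{ex}, with a geodesic retraction, has $T\ge e^{c\rho}$.
\end{Thm}

\begin{proof}
By \eqref{karfacts}, Assumption \ref{ass} holds with $G=\rho$ and $\gamma=\rho/5$, so $m$ depends only on $c_2$.
Let $1\le k<T$.
By \eqref{w2} and \eqref{exgrad}, the cosine of the angle between $g_k$ and $\tilde d_k$ is at most $c_2\norm{g_{k-1}}/\norm{g_k}<0.741$ in absolute value.
Its sine exceeds $0.67$, and so the sine of the angle between $\tilde d_k$ and $\grad r_p$ exceeds $0.6$.
As $\tilde D_k\ge D_0\ge1/\rho$, the component of $\tilde d_k$ orthogonal to $\grad r_p$ has length at least $0.6/\rho$.

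By \eqref{rec} and \eqref{recdy}, the vector $d_k-\tilde d_k$ is parallel to $g_k$ and has length at most $4/(3\norm{g_k})$.
Its component orthogonal to $\grad r_p$ thus has length at most $0.21/\rho$.
Since $D_k\le\sqrt{2(k+1)}/(0.45\rho)$, we obtain $\sin\chi_k\ge0.1/\sqrt{k+1}$.

Now \eqref{exF} shows that $F(x_k)\ge\rho-C$ for $k\le\min\{m,T\}$, where $C$ depends only on $m$.
For large $\rho$ it follows that $T>m$ and $f(x_m)-\bar f\ge\rho^2/4$.
By \eqref{exp}, $T\ge m^{-1}e^{\rho/(24m)}$.
\end{proof}

The example carries over to the symmetric positive definite matrices of any order at least $2$, with the affine-invariant metric $\ip\xi\eta=\frac12\tr(X^{-1}\xi X^{-1}\eta)$.
This Hadamard manifold has curvature between $-1$ and $0$.
The matrices $\diag(X,I)$, with $X$ of order $2$ and determinant $1$, form a totally geodesic copy of $\mathbb H^2$, and a run whose data and initial point lie in this copy never leaves it.
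Problem \ref{ex} is realized by the blocks
\begin{equation}
x_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
p=\begin{pmatrix}t&0\\0&t^{-1}\end{pmatrix},\qquad
q=\frac12\begin{pmatrix}t+t^{-1}&t-t^{-1}\\t-t^{-1}&t+t^{-1}\end{pmatrix},\qquad t=e^\rho.
\end{equation}
For $t=2^j$, the data consisting of $99$ copies of $p$ and one copy of $q$ take $O(j)$ bits.
With the exponential map and $c_2<1/3$, the algorithm of \cite{si} needs at least $2^{cj}$ iterations for large $j$ to reach $f(x_0)/4$, although the minimum is at most $f(x_0)/25$.
By \eqref{karupper}, Algorithm \ref{new} with a fixed $\Lambda$ needs $O(j)$ iterations.

\subsection{The critical rate of contraction}
For $\mu\ge0$, let $R^\mu$ be the geodesic retraction \eqref{geo} on $\mathbb H^n$ defined by
\begin{equation}
\sigma'=(\cosh\sigma)^{-\mu},\qquad\sigma(0)=0.
\end{equation}
Then $R^0$ is the exponential map and $R^1$ is the orthographic retraction in \eqref{two}.
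All these retractions search along the same curves and satisfy the hypothesis of Ring and Wirth.
With exact steps, the only difference between them is the factor
\begin{equation}
\theta_k^{\max}=(\cosh s_k)^{-\mu},\qquad s_k:=\dist(x_k,x_{k+1}).
\end{equation}

\begin{Thm}\label{threshold}
Apply Algorithm \ref{alg} with $R=R^\mu$, $\theta_k=\theta_k^{\max}$, and exact steps to Problem \ref{kar} on $\mathbb H^n$.
Let $\rho:=F(x_0)$, let $T$ be the first index with $F(x_T)\le\rho/2$, and let $\delta>0$.
\begin{enumerate}
\item There are $\kappa,C>0$, depending only on $\mu$ and $\delta$, such that for all data and initial points with $F_*\le\kappa\rho$ and $\rho\ge1/\kappa$,
\begin{equation}
T\le e^{(1-\mu+\delta)\rho}\quad\text{if }\mu\le1,\qquad\qquad T\le C\rho\quad\text{if }\mu>1.
\end{equation}
\item If $\mu<1$, then for every sufficiently small $w>0$, Problem \ref{ex} satisfies
\begin{equation}
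T\ge e^{(1-\mu-\delta)\rho}
\end{equation}
for all sufficiently large $\rho$.
\end{enumerate}
\end{Thm}

\begin{proof}
Fix a small $\varepsilon\in(0,1/2)$ and let $U:=\{x\mid F(x)\ge1/\varepsilon,\ \varepsilon F(x)^2\ge F_*^2\}$.
By \eqref{karfacts} and Prop.~\ref{diff}, on $U$ we have
\begin{equation}
1-\varepsilon\le\norm{\grad F}^2\le1,\qquad
1-\varepsilon-F'^2\le F''\le(1+\varepsilon)(1-F'^2)\label{ode}
\end{equation}
along unit-speed geodesics.
Write $F_k:=F(x_k)$ and $Z_k:=F_k^2D_k^2\ge1$.
As $e_k=0$, the relations \eqref{rec} give
\begin{equation}
Z_0=\norm{\grad F(x_0)}^{-2},\qquad
Z_{k+1}=\theta_k^2\frac{F_{k+1}^2}{F_k^2}Z_k+\norm{\grad F(x_{k+1})}^{-2}.\label{Z}
\end{equation}
Suppose that the $k$-th step lies in $U$.
Along it, $F'$ increases from $-Z_k^{-1/2}$ to $0$.
The upper bound in \eqref{ode}, integrated backwards from $x_{k+1}$, shows that $\abs{F'}<1$ on the whole step.
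We may therefore put $h_k:=-\frac12\log(1-1/Z_k)$, and we have
\begin{equation}
\int_0^{s_k}\frac{F''}{1-F'^2}\,ds=\artanh Z_k^{-1/2},\qquad
\int_0^{s_k}\frac{\abs{F'}F''}{1-F'^2}\,ds=h_k.\label{ints}
\end{equation}
We shall also use that $h_k=\log\cosh(\artanh Z_k^{-1/2})$ and that $t^{-2}\log\cosh t$ decreases for $t>0$.

We prove the first assertion.
If $\kappa$ is small in terms of $\varepsilon$, the steps with $k\le T-2$ lie in $U$.
For them, \eqref{ints} and the upper bound in \eqref{ode} give
\begin{equation}
F_k-F_{k+1}\ge\frac{h_k}{1+\varepsilon}\ge\frac1{2(1+\varepsilon)Z_k},\qquad
\log\cosh s_k\ge\frac{h_k}{(1+\varepsilon)^2}.\label{low}
\end{equation}
With $\nu:=\mu/(1+\varepsilon)^2$, it follows that $\theta_k^2\le(1-1/Z_k)^\nu\le(1+\nu/Z_k)^{-1}$.
By \eqref{Z},
\begin{equation}
Z_0\le2,\qquad Z_{k+1}\le Z_k+\Bigl(\frac1{1-\varepsilon}-\nu\Bigr)+\frac{\nu^2}{Z_k}.
\end{equation}
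The expression in parentheses tends to $1-\mu$ as $\varepsilon\to0$.
If $\mu>1$ and $\varepsilon$ is small, $Z_k$ is therefore bounded in terms of $\mu$, and \eqref{low} gives $T\le C\rho$.
If $\mu\le1$ and $\varepsilon$ is small, then $Z_k\le(1-\mu+\delta/2)k+C$.
The total decrease of $F$ over these steps is at most $\rho/2$, so summation of \eqref{low} yields
\[
\log T\le(1+\varepsilon)(1-\mu+\delta/2)\rho+C.
\]
This proves the assertion once $\varepsilon$, and then $\kappa$, are small enough.

We turn to the second assertion, and assume that $70w^{1-\mu}\le1$.
Our first aim is to show that $Z_k$ soon exceeds a constant $Z_*>1$ that does not depend on $w$.
Let $\psi_k$ be the angle between $d_k$ and $-g_k$.
Suppose that $k+1<T$ and $\sin\chi_k\ge w$.
Since the step is exact, \eqref{exgrad} shows that the angle $\chi'$ at $x_{k+1}$ in the triangle $x_kx_{k+1}p$ is within $7w$ of $\pi/2$.
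If $\chi''$ is the angle at $p$, the second hyperbolic law of cosines gives
\[
\cosh s_k=\frac{\cos\chi_k\cos\chi'+\cos\chi''}{\sin\chi_k\sin\chi'}\le\frac2{\sin\chi_k}.
\]
As $D_k\ge1/\norm{g_k}\ge1/\rho$, we obtain $\tan\psi_{k+1}=\theta_kD_k\norm{g_{k+1}}\ge0.225(\sin\chi_k)^\mu$.
Consequently,
\begin{equation}
\sin\psi_{k+1}\ge0.2(\sin\chi_k)^\mu,\qquad
\sin\chi_{k+1}\ge\sin\psi_{k+1}-7w\ge0.1(\sin\chi_k)^\mu\ge w.\label{angles}
\end{equation}
By induction, all $k<T$ satisfy $\sin\chi_k\ge w$ and
\[
\log\frac1{\sin\chi_k}\le\frac{\log10}{1-\mu}+\mu^k\log\frac1w.
\]
Choose $k_0\ge2$ with $\mu^{k_0-1}\log(1/w)\le\log2$.
For large $\rho$, \eqref{exF} shows that $k_0<T$ and $F_{k_0}\ge\rho-C$.
Here and below, $C$ may depend on $\mu$, $\varepsilon$, and $w$, but not on $\rho$.
By \eqref{angles}, $\sin\psi_{k_0}\ge0.1\cdot10^{-1/(1-\mu)}$.
Since $Z_k\ge\norm{g_k}^2D_k^2=1/\cos^2\psi_k$, we have $Z_{k_0}\ge Z_*$ for a constant $Z_*>1$ depending only on $\mu$.

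Put $\varepsilon':=\varepsilon/(1-1/Z_*)$ and $\nu':=(\mu+\varepsilon)/(1-\varepsilon')^2$.
Take $\varepsilon$ so small that $\varepsilon'<1$, $\nu'<1$, and $(1-\varepsilon')(1-\nu')>1-\mu-\delta$.
Take $w\le\varepsilon/64$, so that $\{F\ge\rho/4\}\subset U$ for large $\rho$.
Let $k_0\le k<T$ and suppose that $Z_k\ge Z_*$.
As long as $F\ge\rho/4$ on the $k$-th step, \eqref{ode} gives $F''\ge(1-\varepsilon')(1-F'^2)$, and integration as in \eqref{ints} shows that $F$ has fallen by at most $h_k/(1-\varepsilon')\le C$.
For large $\rho$ the whole step thus lies in $U$, and
\begin{equation}
F_k-F_{k+1}\le\frac{h_k}{1-\varepsilon'},\qquad
\log\cosh s_k\le\frac{h_k}{(1-\varepsilon')^2}.\label{high}
\end{equation}
Moreover, $\log(F_k/F_{k+1})\le\varepsilon(F_k-F_{k+1})$.
From \eqref{Z} and the inequality $(1+t)^{\nu'}\le1+\nu't$ with $t=1/(Z_k-1)$, we obtain
\begin{equation}
Z_{k+1}\ge Z_k\Bigl(1-\frac1{Z_k}\Bigr)^{\nu'}+1\ge Z_k+(1-\nu')\Bigl(1-\frac1{Z_k}\Bigr).\label{grow}
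\end{equation}
Hence $Z_k\ge Z_*$ persists, and $Z_k$ grows at least linearly.
Inserting this information in \eqref{grow} gives $Z_{k_0+j}\ge(1-\nu')j-C\log(j+2)$.
Since $h_k\le1/(2(Z_k-1))$, summation of \eqref{high} yields
\[
\frac\rho2-C\le F_{k_0}-F_T\le\frac{\log T}{2(1-\varepsilon')(1-\nu')}+C.
\]
The second assertion follows for large $\rho$.
\end{proof}

For distant initial points, the worst-case value of $(\log T)/\rho$ thus tends to $\max\{1-\mu,0\}$.
Within this family the exponential map is the slowest choice, and the orthographic retraction marks the transition.

\section{Concluding Remarks}\label{conclusion}
The condition $\theta_k\le1$ secures global convergence, but in negative curvature it does not secure a reasonable number of iterations.
Under Assumption \ref{ass}, and outside the exceptional iterations of Thm.~\ref{main}, each unit of progress must be paid for either by multiplying the iteration count by a fixed factor or by contracting the transported directions by a fixed factor.
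The scaling introduced by Sato and Iwai as a safeguard is a convenient place to supply this contraction, and Algorithm \ref{new} does so without any further evaluation of $f$ or of its gradient.

The lower bounds have limits that should be kept in mind.
They are proved for geodesic retractions and $c_2<1/3$.
They do not show that restarted methods or methods of Polak--Ribi\`ere type are slow.
On positive definite matrices, whose curvature is not strictly negative, we have exhibited slow instances rather than a bound for every objective.
The constants in Thm.~\ref{main} have not been optimized.
For Algorithm \ref{new} we have proved the complexity of steepest descent, and no acceleration beyond the quadratic case.

\appendix
\section{Differential inequalities for the root mean square distance}\label{app}
\begin{Prop}\label{diff}
Consider Problem \ref{kar} on $\mathbb H^n$.
Along any unit-speed geodesic, at the points where $F>0$,
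\begin{equation}
0\le\norm{\grad F}^2-F'^2\le F''\le\Bigl(1+\frac1F\Bigr)(1-F'^2).
\end{equation}
\end{Prop}

\begin{proof}
By continuity we may work at a point other than the $z_i$.
Put $r_i:=\dist(\cdot,z_i)$ and $Q:=\sum_iw_ir_i(1-r_i'^2)$.
Equality holds in \eqref{comp}, so
\[
FF''+F'^2=f''=\sum_iw_i\bigl(r_i'^2+(1-r_i'^2)r_i\coth r_i\bigr).
\]
Since $r\le r\coth r\le1+r$, we have
\begin{equation}
\sum_iw_ir_i'^2+Q\le FF''+F'^2\le1+Q.\label{A}
\end{equation}
Note that $FF'=\sum_iw_ir_ir_i'$ and $\sum_iw_ir_i\le F$.
Two applications of the Cauchy--Schwarz inequality give
\[
F'^2\le\sum_iw_ir_i'^2,\qquad FF'^2\le\sum_iw_ir_ir_i'^2.
\]
The second of these implies $Q\le F(1-F'^2)$, and the upper bound follows from \eqref{A}.
The first, together with \eqref{A}, implies $FF''\ge Q$.
Finally, the component of $\grad f=\sum_iw_ir_i\grad r_i$ orthogonal to the geodesic has squared length
\[
F^2\bigl(\norm{\grad F}^2-F'^2\bigr)\le\Bigl(\sum_iw_ir_i\sqrt{1-r_i'^2}\Bigr)^2\le FQ\le F^2F'',
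\]
which is the lower bound.
\end{proof}

\end{document}
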